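# THE EASIEST BLOCK DECIDES: COMPUTATIONAL THRESHOLDS FOR LEARNING PURE LATENT STRUCTURAL EQUATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a pure latent structural equation model (SEM), each hidden variable is measured by its own high-dimensional block of indicators through a sparse loading vector. Current high-dimensional methods first solve sparse PCA in every block, at a sample cost quadratic in the largest sparsity $s_{\max}$. We ask whether the unknown latent DAG can reduce the cost of its own measurement, and show that it can. For connected DAGs, a polynomial-time algorithm recovers the exact graph from order $(s_{\max}+s_{\min}^2)\log Q$ samples, where $s_{\min}$ is the smallest sparsity and $Q$ is the number of indicators. Faithfulness is not required. For general DAGs, the quadratic cost is paid only at the easiest block of each connected component. When blocks are sufficiently wide, the first term is necessary for all algorithms. The second is necessary for efficient algorithms, up to logarithms, under the $k$-part bipartite planted clique conjecture. The reduction handles arbitrary latent covariances with polynomially many latent variables. For a fixed number of latent variables, we also determine the computational threshold of each variable, up to logarithms, as the value of a bottleneck path problem.

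## 1 INTRODUCTION

The variables of a causal system are often measured with instruments of very different kinds. One psychological trait may be read from a few questionnaire items, while another is spread over thousands of unknown voxels in a brain scan. Before causal relations can be learned, the informative coordinates have to be found. This is a sparse PCA problem. For a loading with $s$ nonzero entries among $q$, exhaustive search needs order $s\log q$ samples [Vu and Lei (2012)]. Efficient algorithms are believed to need about $s^2$ [Berthet and Rigollet (2013); Gao et al. (2017)].

In this paper we ask: *how many of these sparse PCA problems must be solved in order to learn the latent DAG, and which ones?*

Pure measurement models have a long history in causal discovery [Silva et al. (2006)]. Our starting point is [Anonymous (2027)], which recovers the exact latent DAG by combining the covariance estimator of [Long et al. (2026)] with the peeling method of [Ghoshal and Honorio (2018)]. Its stated sample complexity is logarithmic in the number of latent variables and leaves the dependence on sparsity implicit. The loadings come from the program of [Lei and Vu (2015)], whose guarantee requires order $s^2\log q$ samples in each block. It is known that side information can ease sparse problems. The closest result is [Yi et al. (2016)], which shows in a statistical query model that noisy labels shrink the computational gap of one sparse Gaussian mixture. [Xiang and Zhou (2026)] obtain a related effect from calibration data, and [Yang et al. (2026)] find spectral thresholds for correlated spikes in Wigner noise. These works do not determine the cost of a system of sparse blocks in which the side information must itself be extracted, along an unknown graph.

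We show that one sparse PCA problem per connected component is enough. A block that has been solved supplies noisy labels for the blocks correlated with it, and these supply labels for others. The idea of a seed that starts a decoding wave is familiar from spatial coupling [Kudekar et al. (2011)]. Here the coupling is unknown, and adjacent variables may even be uncorrelated. We prove that the wave still crosses every cut of a connected DAG, and that two folds of data support any number of rounds.

We then prove a converse by a reduction from planted bicliques. A set of wide blocks that contains no seed, and is weakly correlated with the remaining blocks, looks like pure noise to every efficient algorithm. This holds however strongly its latent variables depend on one another.

## 2 NOTATION

We write $[p]=\{1,\dots,p\}$. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $\mathrm{top}_s(g)$ keeps the $s$ entries of $g$ of largest magnitude and sets the others to zero. The indicator vector of a set $S$ is $1_S$. A *sign-flip matrix* is diagonal with entries $\pm1$. A *standard* matrix has independent $\mathcal N(0,1)$ entries.

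A vertex set $A$ of a DAG $G$ is *ancestral* if it contains the parents of its members. A vertex is *terminal* in $A$ if it has no child in $A$. *Components* are the connected components of the undirected skeleton.

## 3 MAIN RESULTS

We begin with the model and the quantity that governs it. We then give the algorithm, its guarantees and the lower bounds. All proofs are in Appendix A.

### 3.1 MODEL DEFINITION

We observe $n$ independent copies of $(x_1,\dots,x_p)$, where

$$x_j=c_jz_j+\varepsilon_j\in\mathbb R^{q_j},\qquad z\sim\mathcal N(0,\Sigma),\qquad \varepsilon_j\sim\mathcal N(0,\tau_j^2I). \tag{1}$$

The vectors $z,\varepsilon_1,\dots,\varepsilon_p$ are independent, and $q_j\ge2$. The loading $c_j$ is a unit vector with at most $s_j\le q_j$ nonzero entries, which may be arbitrarily small. Units are chosen so that $\Sigma_{jj}\le1$ and $\tau_j\le1$. The blocks and the bounds $s_j$ are known, while $\Sigma$, $c_j$ and $\tau_j$ are unknown. Put

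$$Q=\sum_jq_j,\qquad \Lambda=\log(nQ),\qquad h_j=\min\{s_j^2,q_j\}.$$

For structure learning we also assume $z=Dz+\varepsilon_z$. Here $D_{ij}\neq0$ exactly when $j\to i$ is an edge of a DAG $G$, and $\varepsilon_z$ has independent Gaussian coordinates with variances $\sigma_i^2>0$.

### 3.2 THE THRESHOLD OF A LATENT VARIABLE

Ignoring logarithms, solving block $j$ alone costs $h_j/\Sigma_{jj}^2$ samples. Solving it with labels from block $i$ costs $s_j/\Sigma_{ij}^2$. Samples can be reused, so a chain of such steps costs as much as its most expensive step.

**Definition 1.** The *threshold* of latent variable $j$ is

$$N_j=\min_{t\ge0}\ \min_{i_0,\dots,i_t=j}\ \max\left\{\frac{h_{i_0}}{\Sigma_{i_0i_0}^2},\ \frac{s_{i_1}}{\Sigma_{i_0i_1}^2},\ \dots,\ \frac{s_{i_t}}{\Sigma_{i_{t-1}i_t}^2}\right\}. \tag{2}$$

The minimum is over all sequences in $[p]$ ending at $j$, and division by zero gives $+\infty$.

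### 3.3 IDENTIFIABILITY CONDITION

For an ancestral set $A$, let $\Omega^A=(\Sigma_{AA})^{-1}=(I-D_{AA})^T\mathrm{Diag}(\sigma_i^{-2})_{i\in A}(I-D_{AA})$. If $i$ is terminal in $A$, then

$$\Omega^A_{ii}=\sigma_i^{-2}\ge1,\qquad \Omega^A_{ik}=-\sigma_i^{-2}D_{ik}\quad(k\ne i). \tag{3}$$

We use the diagonal gap, CLIME regularity and minimum edge weight conditions of [Anonymous (2027)].

**Assumption 1 (Regular SEM).** There are known $M\ge1$ and $\beta\in(0,1]$ such that every nonzero entry of $D$ has magnitude at least $\beta$. Moreover, for every nonempty ancestral set $A$:

(i) the absolute row sums of $\Omega^A$ are at most $M$;

(ii) $\Omega^A_{ii}+\beta\le\Omega^A_{kk}$ whenever $i\in A$ is terminal in $A$ and $k\in A$ is not.

This assumption allows paths to cancel, so the two ends of an edge may be uncorrelated. The next lemma shows that cancellation cannot hide an entire cut.

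**Lemma 1 (Cuts Carry Covariance).** *Under Assumption 1, suppose an edge of $G$ has exactly one end in $V\subset[p]$. Then $|\Sigma_{ij}|\ge\beta/M^2$ for some $i\in V$ and $j\notin V$.*

### 3.4 STRUCTURE LEARNING ALGORITHM

#### 3.4.1 Latent Covariance Estimation by Relay

Split the data into folds $0,1,2,3$ of size $n_0=\lfloor n/4\rfloor$. Let $X_j^{(f)}\in\mathbb R^{n_0\times q_j}$ be block $j$ of fold $f$, and let $\widehat S_{ij}^{(f)}=X_i^{(f)T}X_j^{(f)}/n_0$. Set $\lambda=C_0\sqrt{\Lambda/n_0}$ for a large absolute constant $C_0$. Let $\widehat\tau_j^2$ be the smaller eigenvalue of the leading $2\times2$ submatrix of $\widehat S_{jj}^{(0)}$.

The algorithm *reveals* blocks in rounds. Each revealed block $j$ receives a unit vector $u_j$.

**Seeding (round 0).** Consider each $j$ with $\sqrt{h_j}\lambda\le1$. If $s_j^2\le q_j$, let $T$ index the $s_j$ largest diagonal entries of $\widehat S_{jj}^{(0)}$. Otherwise let $T=[q_j]$. Let $u$ maximize $u^T\widehat S_{jj}^{(0)}u$ over unit vectors supported on $T$. Reveal $j$, with $u_j=u$, if

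$$u^T\widehat S_{jj}^{(0)}u-\widehat\tau_j^2\ge11\sqrt{h_j}\lambda .$$

**Relay (rounds $r=1,2,\dots$).** Let $f=r\bmod2$. For each unrevealed $j$ and each $i$ revealed in round $r-1$, compute

$$y=X_i^{(f)}u_i,\qquad v=\mathrm{top}_{s_j}\big(X_j^{(f)T}y/n_0\big). \tag{4}$$

If $\|v\|\ge6\sqrt{s_j}\lambda$ for some such $i$, take the smallest one and reveal $j$ with $u_j=v/\|v\|$. Stop when a round reveals nothing, and let $R$ be the revealed set.

**Refinement.** For $j\in R$, let $\widehat c_j$ be the normalization of $\mathrm{top}_{s_j}\big((\widehat S_{jj}^{(2)}-\widehat\tau_j^2I)u_j\big)$, or $u_j$ if this vector is zero. For $i,j\in R$, set

$$\widehat\Sigma_{ij}=\widehat c_i^{\,T}\widehat S_{ij}^{(3)}\widehat c_j-\widehat\tau_j^2\,1[i=j].$$

Seeding is diagonal thresholding [Johnstone and Lu (2009)]. A single relay step is a truncated power step [Yuan and Zhang (2013)] across two blocks, in the spirit of supervised principal components [Bair et al. (2006)]. Each block supplies labels only once, so all relay rounds together take $O(npQ)$ operations.

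#### 3.4.2 Sequential DAG Recovery

We peel terminal vertices as in [Ghoshal and Honorio (2018)], using CLIME [Cai et al. (2011)]. Declare the vertices outside $R$ isolated, and start with $A=R$. For each $k\in A$, compute

$$w^{k}\in\arg\min\big\{\|w\|_1:\ \|\widehat\Sigma_{AA}w-e_k\|_\infty\le\beta/(5M)\big\}.$$

Choose the $k$ that minimizes $w_k^k$. Declare its parents to be the $i\neq k$ with $|w_i^k|>\beta/2$. Remove $k$ from $A$ and repeat.

### 3.5 FINITE-SAMPLE RECOVERY GUARANTEES

The first guarantee holds for every latent covariance, including singular ones.

**Theorem 1.** *There is an absolute constant $C$ such that, under (1) with $n\ge C\Lambda$, the following hold together with probability at least $1-1/n$.*

1. *Every $j$ with $n\ge CN_j\Lambda$ is revealed.*
2. *Every revealed $j$ has $\Sigma_{jj}>0$ and $|\langle u_j,c_j\rangle|\ge1/2$.*
3. *If $R\neq\emptyset$, then for some sign-flip matrix $F$,*

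$$\|F\widehat\Sigma F-\Sigma_{RR}\|_\infty\le3\lambda+324\lambda^2\max_{j\in R}\frac{s_j}{\Sigma_{jj}^2}.$$

Part 3 has the form required by the generic solvers of [Anonymous (2027)], so the relay can replace the first phase of that framework. For DAG recovery, define

$$H(G)=\max_K\ \min_{j\in K}h_j,$$

where $K$ ranges over components with at least two vertices. Set $H(G)=0$ if there are none.

**Theorem 2.** *There is an absolute constant $C'$ such that, under Assumption 1, the algorithm returns $G$ with probability at least $1-1/n$ whenever*

$$n\ge C'\big(M^2H(G)+M^4\beta^{-2}s_{\max}\big)\Lambda. \tag{5}$$

The algorithm is not told the components. The bound has no factor for the number of rounds, which can be as large as $p$.

### 3.6 COMPUTATIONAL LOWER BOUND

In the rest of Section 3, all parameters are indexed by $n\to\infty$, and $\tau_j=1$. We fix constants $\gamma\ge\delta>0$ and assume $Q\le n^\gamma$.

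An *efficient* algorithm is randomized, runs in polynomial time, and may be given the parameter sequences as advice. As is usual in Gaussian reductions, we allow real arithmetic and Gaussian sampling. Two sequences of laws are *indistinguishable* if the acceptance probabilities of every efficient test differ by $o(1)$.

Our hardness assumption is the $k$-part bipartite planted clique conjecture [Brennan and Bresler (2020), Conjecture 2.3], in its vanishing-advantage form.

**Assumption 2 ($k$-BPC).** Under $H_0$, draw an $n\times\ell b$ matrix of independent fair bits, whose columns are divided into $\ell$ groups of size $b$. Under $H_1$, also choose $k_0$ rows and one column from each group, uniformly and independently, and set their intersection to one. If $n$ and $\ell b$ are polynomially related, $k_0=o(\sqrt n)$ and $\ell=o(\sqrt{\ell b})$, then the two laws are indistinguishable.

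**Definition 2.** A nonempty set $U\subseteq[p]$ is *wide* if $q_j\ge n^\delta s_j\ell$ for all $j\in U$, where $\ell=\sum_{i\in U}s_i$.

For a wide set $U$, let $B=\lfloor n^\delta\ell\rfloor$. In each block $j\in U$, fix $s_j$ disjoint groups of $B$ coordinates. Form $S_j$ by choosing one uniform coordinate from each group, all independently, and put $c_j=1_{S_j}/\sqrt{s_j}$. Fix arbitrary loadings outside $U$.

Let $\mathbb P_\Sigma$ be the resulting law of the sample. Let $\mathbb P_\Sigma^0$ be the law obtained by replacing all blocks in $U$ with independent standard matrices. It depends on $\Sigma$ only through $\Sigma_{U^cU^c}$. Finally, set $\kappa=\big(\delta/(32(1+\gamma))\big)^2$.

**Theorem 3.** *Suppose that Assumption 2 holds, $U$ is wide, and*

$$\max_{j\in U}\frac{n\Lambda^2\Sigma_{jj}^2}{s_j^2}\to0,\qquad n\sum_{i\notin U}\Sigma_{ij}^2\le\kappa s_j\Lambda\quad\text{for all }j\in U. \tag{6}$$

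*Then $\mathbb P_\Sigma$ and $\mathbb P^0_\Sigma$ are indistinguishable, even by tests that know $\Sigma$ and all loadings outside $U$.*

There is no condition on the correlations inside $U$. The usual argument that replaces blocks one at a time is unavailable here. A reduction that knew the loading of one block could use the relay to solve the blocks correlated with it.

We therefore build all blocks of $U$ from a single biclique, using jointly Gaussian random matrices to create the latent covariance. We create the dependence on $U^c$ by hiding the biclique's columns at positions chosen with likelihood-ratio weights.

### 3.7 SAMPLE COMPLEXITY FOR ONE LATENT VARIABLE

**Corollary 1.** *Suppose that Assumption 2 holds, $U=\{i:N_i\ge N_j\}$ is wide, and $n(p+\Lambda^2)=o(N_j)$. Then $\mathbb P_\Sigma$ is indistinguishable from the law in which block $j$ alone is replaced by noise. If also $n\Sigma_{jj}^2\to\infty$, no efficient algorithm finds a unit vector $u$ with $|\langle u,c_j\rangle|\ge1/2$ with probability at least $1/2$ for all loadings.*

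Combined with Theorem 1, this shows that (2) is the computational threshold of variable $j$, up to logarithmic factors. The conclusion holds for every $\Sigma$ when $U$ is wide and $p$ is fixed or polylogarithmic.

### 3.8 SAMPLE COMPLEXITY FOR THE LATENT DAG

For DAG recovery, no factor of $p$ is lost.

**Corollary 2.**

(i) *Suppose that Assumption 2 holds. Take any sequence of regular SEMs with a wide component $K$, where $|K|\ge2$ and $n=o(\min_{j\in K}s_j^2/\Lambda^2)$. Form a second SEM by exchanging the labels of the two ends of an edge in $K$. No efficient algorithm recovers the DAG with probability at least $2/3$, for all loadings, under both SEMs.*

(ii) *Suppose that $p\ge3$, $\{j\}$ is wide, and $n\le\kappa s_j\Lambda$. There are two connected regular SEMs, with $M=4$ and $\beta=1/3$, for which the same conclusion holds for all algorithms. No hardness assumption is needed.*

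Fix $M\ge4$ and $\beta\le1/3$, and consider connected DAGs with $[p]$ wide. By Theorem 2 and Corollary 2, under Assumption 2 the polynomial-time sample complexity is, up to logarithmic factors,

$$s_{\max}+s_{\min}^2 .$$

## 4 EXAMPLES

The following are consequences of the theorems. We report no simulations.

**One short questionnaire.** Let the SEM be connected and regular, with constant $M$ and $\beta$. Let $s_1\le\sqrt s$, and let all other blocks have sparsity $s$ and be wide. Theorem 2 recovers $G$ from $O(s\Lambda)$ samples, which is minimax optimal up to a constant by Corollary 2(ii). By Corollary 1 with $p=1$, an efficient method that estimates each loading from its own block needs $s^2$ samples up to logarithms.

**Deleting an edge can square the sample size.** Take a regular chain $1\to2\to\dots\to p$ with $p\ge3$ and the same blocks. Deleting $1\to2$ separates the remaining chain from its seed. By Corollary 2(i), the efficient sample complexity rises from about $s$ to about $s^2$.

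**A weak link.** Let $p=2$, $s_1=1$ and $s_2=s$, with unit variances, covariance $\rho$, and block 2 wide. Then $N_2=\min\{s^2,s/\rho^2\}$. This is the analogue of the weak-label boundary of [Yi et al. (2016)], whose computational lower bound loses a logarithm in the label term. Here, when $s\rho^2/\Lambda^3\to\infty$, Theorems 1 and 3 place the threshold at $s\Lambda/\rho^2$ up to a constant factor.

**Concluding Remarks.** In a connected latent DAG, the least sparse block sets the statistical cost, and the sparsest block sets the additional computational cost. Our computational lower bounds are conditional on Assumption 2 and concern wide blocks. They leave a factor of about $\Lambda^3$ in the seeding term. For an individual variable they also leave a factor of up to $p$, because the relay uses one correlation at a time while (6) sums over all of them. How well an efficient algorithm can pool many weak, unknown correlations remains open.

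## A DETAILED PROOFS

### A.1 PROOF OF LEMMA 1

Let $k\to l$ cross the cut, and let $A$ consist of $l$ and its ancestors. Then $l$ is terminal in $A$, so (3) gives $|\Omega^A_{lk}|\ge\beta$. Let $F$ be the sign-flip matrix on $A$ that equals $+1$ on $V$ and $-1$ elsewhere. Multiplying out shows that

$$\Omega^A-F\Omega^AF=\Omega^A\,(F\Sigma_{AA}F-\Sigma_{AA})\,F\Omega^AF .$$

The $(l,k)$ entry on the left is $2\Omega^A_{lk}$. The middle factor on the right has entries $-2\Sigma_{ij}$ across the cut and zero elsewhere. The outer factors have absolute row and column sums at most $M$. Hence $2\beta\le2M^2\max_{i\in V,j\notin V}|\Sigma_{ij}|$. ∎

### A.2 PROOF OF THEOREM 1

Write $X_j^{(f)}=z_j^{(f)}c_j^T+W_j^{(f)}$. We choose $C_0$ first, and then take $C$ large enough that $\lambda\le1$.

**Step 1: Truncation.** Suppose that $c$ is $s$-sparse and $\|g-\theta c\|_\infty\le\lambda'$. We claim that

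$$\|\mathrm{top}_s(g)-\theta c\|\le3\sqrt s\,\lambda'. \tag{7}$$

Each kept coordinate has error at most $\lambda'$. If a coordinate $a$ in the support of $c$ is discarded, then some coordinate outside the support is kept. Therefore $|g_a|\le\lambda'$ and $|\theta c_a|\le2\lambda'$. The squared error is at most $5s\lambda'^2$, which proves (7).

We will also use that the sine of the angle between nonzero vectors $v,v'$ is at most $\|v-v'\|/\max\{\|v\|,\|v'\|\}$.

**Step 2: Concentration.** For large $C_0$, each of the following fails with probability at most $(nQ)^{-5}$. They are Bernstein's inequality, the Gaussian tail bound and the sample covariance bound [Vershynin (2018), Sections 2.8, 2.1 and 4.7].

(a) For centered jointly Gaussian $\xi,\xi'$ with variances at most 2, the average of $n_0$ independent copies of $\xi\xi'$ is within $\lambda$ of its mean.

(b) A centered Gaussian with variance at most $16/n_0$ has magnitude at most $\lambda$.

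(c) If $\sqrt{q_j}\lambda\le1$, then $\|\widehat S^{(0)}_{jj}-\mathbb E\widehat S^{(0)}_{jj}\|\le\sqrt{q_j}\lambda$.

We apply these bounds $O(Q^3)$ times, so the total failure probability is at most $1/n$. First apply (c) to all eligible blocks, and (a) to all pairs of coordinates of $(x,z)$ in folds 0 and 1. In particular, $\|z_k^{(f)}\|\le2\sqrt{n_0}$ on these folds.

**Step 3: Reusing the folds.** Fix $j$. Let $\mathcal F_j$ be generated by all latent values and by the noise in all blocks other than $j$. Run seeding and relay with block $j$ deleted, keeping the same $\lambda$. This auxiliary run is $\mathcal F_j$-measurable.

Each block revealed in the auxiliary run produces one label vector $y$, on one fold $f\in\{0,1\}$. There are at most $p-1$ such pairs $(y,f)$. Conditioning on $\mathcal F_j$ and applying (b), we obtain for each pair

$$\|y\|\le4\sqrt{n_0}\quad\Longrightarrow\quad\|W_j^{(f)T}y/n_0\|_\infty\le\lambda. \tag{8}$$

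Each pair defines a candidate $u=v/\|v\|$ for block $j$ through (4), provided $v\ne0$. Add the seeding candidate, with $f=0$. Given $\mathcal F_j$, the fold $f$ of a candidate is fixed, and the candidate depends only on $W_j^{(f)}$. Conditioning also on $W_j^{(f)}$, we have $W_j^{(1-f)}u\sim\mathcal N(0,\tau_j^2I)$. So (a) and (b) give, for every candidate and every $k\in[p]$,

$$\|W_j^{(1-f)}u\|\le2\sqrt{n_0},\qquad |\langle z_k^{(1-f)},W_j^{(1-f)}u\rangle|/n_0\le\lambda. \tag{9}$$

Block $j$ affects no other block until the round after it is revealed. Until then, the true run and the auxiliary run agree on the other blocks. Hence every label vector tried on $j$ in the true run is one of the vectors above. If $j$ is revealed, $u_j$ is one of the candidates, and $j$ supplies its labels on the opposite fold $1-f$.

Impose (8) and (9) for all $j$, and consider a relay step from $i$ to $j$ in the true run. On its fold,

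$$y=\langle c_i,u_i\rangle z_i^{(f)}+W_i^{(f)}u_i .$$

By (9) for block $i$, we have $\|y\|\le4\sqrt{n_0}$. Put $\theta=\langle z_j^{(f)},y\rangle/n_0$. Then (8) for block $j$, (9) for block $i$ and Step 2 give

$$\|X_j^{(f)T}y/n_0-\theta c_j\|_\infty\le\lambda,\qquad|\theta-\Sigma_{ij}\langle c_i,u_i\rangle|\le2\lambda. \tag{10}$$

**Step 4: Seeding.** The leading $2\times2$ submatrix of $\Sigma_{jj}c_jc_j^T+\tau_j^2I$ has smaller eigenvalue $\tau_j^2$. Weyl's inequality gives $|\widehat\tau_j^2-\tau_j^2|\le2\lambda$.

Put $\Delta=\sqrt{h_j}\lambda$. Every unit vector $w$ supported on $T$ satisfies

$$\big|w^T\widehat S_{jj}^{(0)}w-\tau_j^2-\Sigma_{jj}\langle w,c_j\rangle^2\big|\le\Delta. \tag{11}$$

This follows from the entrywise bound when $s_j^2\le q_j$, and from (c) otherwise.

If a support coordinate $a$ is missing from $T$, then $T$ contains a coordinate outside the support. Comparing the two diagonal entries gives $\Sigma_{jj}c_{ja}^2\le2\lambda$. Thus $\Sigma_{jj}\|(c_j)_T\|^2\ge\Sigma_{jj}-2\Delta$. Since $u$ is the maximizer, (11) yields

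$$\Sigma_{jj}\langle u,c_j\rangle^2\ge\Sigma_{jj}-4\Delta .$$

The seeding statistic is within $3\Delta$ of $\Sigma_{jj}\langle u,c_j\rangle^2$. If the block is revealed, then $\Sigma_{jj}\ge8\Delta$, and so $\langle u,c_j\rangle^2\ge1/2$. Conversely, if $\Sigma_{jj}\ge18\Delta$, then seeding is attempted and the statistic is at least $11\Delta$.

**Step 5: Relay.** By (7) and (10), $\|v-\theta c_j\|\le3\sqrt{s_j}\lambda$. If the step reveals $j$, then $\theta\ne0$, which forces $\Sigma_{jj}>0$. Also, the sine of the angle between $v$ and $c_j$ is at most $1/2$. Together with Step 4, this proves part 2.

If $|\Sigma_{ij}|\ge22\sqrt{s_j}\lambda$, then part 2 and (10) give $|\theta|\ge9\sqrt{s_j}\lambda$, so $\|v\|\ge6\sqrt{s_j}\lambda$. In this case, once $i$ is revealed, $j$ is revealed by the next round at the latest.

For large $C$, the condition $n\ge CN_j\Lambda$ implies $22^2\lambda^2N_j\le1$. Take an optimal sequence in (2). Its first block is revealed by Step 4, and the others are revealed by induction. This proves part 1.

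**Step 6: Refinement.** Condition on folds 0 and 1, and apply (a) on fold 2. For $j\in R$,

$$\big\|(\widehat S^{(2)}_{jj}-\widehat\tau_j^2I)u_j-\Sigma_{jj}\langle c_j,u_j\rangle c_j\big\|_\infty\le3\lambda .$$

Put $\alpha_j=\langle\widehat c_j,c_j\rangle$. By (7) and part 2,

$$1-\alpha_j^2\le\big(18\sqrt{s_j}\lambda/\Sigma_{jj}\big)^2 .$$

If the truncated vector is zero, the right side is at least 1, so the bound still holds.

Now condition on fold 2 as well, and apply (a) on fold 3. This gives $|\widehat\Sigma_{ij}-\alpha_i\alpha_j\Sigma_{ij}|\le3\lambda$. Choose $F_{jj}$ so that $F_{jj}\alpha_j=|\alpha_j|$. Part 3 follows from $|\Sigma_{ij}|\le1$ and $1-|\alpha_i\alpha_j|\le\max_{k\in R}(1-\alpha_k^2)$. ∎

### A.3 PROOF OF THEOREM 2

We have $\Sigma_{jj}\ge1/\Omega^{[p]}_{jj}\ge1/M$ for all $j$. Let $K$ be a component with at least two vertices, and let $i_0$ minimize $h_i$ over $K$. Let $V$ be the set reachable from $i_0$ by steps with $|\Sigma_{ij}|\ge\beta/M^2$. If $K\not\subseteq V$, then an edge has exactly one end in $V$, and Lemma 1 contradicts the definition of $V$. Therefore

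$$N_j\le\max\{M^2H(G),\ M^4\beta^{-2}s_{\max}\}\qquad\text{for all }j\in K.$$

On the event of Theorem 1, $R$ thus contains every non-isolated vertex. In particular, $R$ is ancestral.

Condition (5) gives $\lambda^2\le c'\beta^2/(M^4s_{\max})$, where $c'\to0$ as $C'\to\infty$. So the error in Theorem 1(3) is at most $\epsilon=\beta/(5M^2)$. Flipping the signs of latent variables and their loadings changes neither the data, nor $G$, nor Assumption 1. We may therefore take $F=I$.

Suppose the current set $A$ is ancestral. The vector $\Omega^Ae_k$ is feasible, because $\|(\widehat\Sigma_{AA}-\Sigma_{AA})\Omega^Ae_k\|_\infty\le M\epsilon$. Hence $\|w^k\|_1\le M$, and $\|\Sigma_{AA}w^k-e_k\|_\infty\le2M\epsilon$. Multiplying by $\Omega^A$ gives

$$\|w^k-\Omega^Ae_k\|_\infty\le2M^2\epsilon<\beta/2 .$$

By Assumption 1(ii), the selected vertex is terminal. By (3), thresholding finds exactly its parents. Removing it leaves an ancestral set, and induction completes the proof. ∎

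### A.4 PROOF OF THEOREM 3

Set

$$b=\lceil n^{\delta/2}\ell\rceil,\qquad \mu^2=\frac1{16\Lambda},\qquad k_0=1+\Big\lfloor288\,n\Lambda\max_{j\in U}\frac{\Sigma_{jj}}{s_j}\Big\rfloor .$$

By (6), $k_0=o(\sqrt n)$. Also $\ell=o(b)$, and $\ell b$ is polynomially related to $n$. So Assumption 2 applies. Since $\Lambda\le(1+\gamma)\log n$, for large $n$ we have

$$e^{4\kappa\Lambda}\le e^{8\sqrt\kappa\Lambda}\le n^{\delta/4},\qquad b/B\le4n^{-\delta/2},\qquad \ell/B\le2n^{-\delta}. \tag{12}$$

We construct an efficient map that sends $H_0$ to $\mathbb P^0_\Sigma$ and $H_1$ to $\mathbb P_\Sigma$, each within total variation $o(1)$. Composing a test with this map proves the theorem. On the exceptional events below, which have probability $o(1)$, the map outputs zero.

**Step 1: The blocks outside $U$.** Let $V=U^c$, and sample the blocks in $V$ from the model. Within each such block, only $c_i^Tx_i=z_i+\mathcal N(0,1)$ carries information about $z$.

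Given these blocks, the vector of the $n$ values of latent variable $j\in U$ can be written as $m_j+r_j$. Here $m_j$ is the conditional mean, which the map can compute. The rows of $(r_j)_{j\in U}$ are independent $\mathcal N(0,\Psi)$, where

$$\Psi=\Sigma_{UU}-\Sigma_{UV}(I+\Sigma_{VV})^{-1}\Sigma_{VU}.$$

The entries of $m_j$ are independent centered Gaussians with variance $\Sigma_{jV}(I+\Sigma_{VV})^{-1}\Sigma_{Vj}\le\sum_{i\in V}\Sigma_{ij}^2$. Put $\eta_j=\sqrt{2/s_j}\,m_j$. By (6) and the chi-square tail bound, with probability $1-o(1)$,

$$\|\eta_j\|^2\le4\kappa\Lambda\qquad\text{for all }j\in U.$$

Condition on outside blocks with this property.

The columns of a block $j\in U$ that lie outside its $s_j$ groups are pure noise, and we sample them directly. Under $\mathbb P_\Sigma$, the other columns are distributed, jointly over $j\in U$, as $(X_j'+X_j'')/\sqrt2$, where

$$X_j'=\eta_j1_{S_j}^T+W_j',\qquad X_j''=\sqrt{2/s_j}\;r_j1_{S_j}^T+W_j'', \tag{13}$$

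and all $W_j',W_j''$ are independent and standard. It suffices to produce (13) under $H_1$, and independent standard matrices under $H_0$.

**Step 2: From bits to Gaussians.** This step is a rejection kernel [Ma and Wu (2015); Brennan et al. (2018)]. Let $\varphi$ be the standard normal density. Put $\psi(t)=\min\{2,e^{\mu t-\mu^2/2}\}$, and write $\int\psi\varphi=1-\epsilon_0$. For $\xi\sim\mathcal N(0,1)$,

$$0\le\epsilon_0\le\Pr(\mu\xi+\mu^2/2>\log2)\le e^{-1/(8\mu^2)}=(nQ)^{-2}.$$

Replace each 1 by a draw from $f_1=\psi\varphi/(1-\epsilon_0)$, and each 0 by a draw from $f_0=(2-\psi)\varphi/(1+\epsilon_0)$. Rejection sampling with $n$ trials per entry succeeds on all entries with probability $1-o(1)$.

Both $f_1$ and the $\mathcal N(\mu,1)$ density dominate $\psi\varphi$, so their total variation distance is at most $\epsilon_0$. Also $(f_0+f_1)/2\ge\varphi/(1+\epsilon_0)$, so this mixture is within $\epsilon_0$ of $\varphi$. There are at most $nQ$ entries.

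Assign $s_j$ input groups to block $j$. Up to total variation $o(1)$, we now have $n\times s_jb$ matrices $Y_j$ that are independent and standard under $H_0$. Under $H_1$,

$$Y_j=\mu1_J1_{T_j}^T+E_j,$$

where $J$ is the set of planted rows, $T_j$ is the set of planted columns, and the $E_j$ are independent and standard.

**Step 3: Creating the latent covariance.** Draw $n\times n$ matrices $(\Gamma_j)_{j\in U}$ as follows. Independently at each position $(t,t')$, let the vector $((\Gamma_j)_{tt'})_{j\in U}$ have law $\mathcal N(0,\Psi)$. Put

$$L_j=\frac{\sqrt2}{\mu\sqrt{k_0s_j}}\,\Gamma_j .$$

An $n\times n$ standard matrix has norm at most $3\sqrt n$ except with probability $e^{-\Omega(n)}$ [Vershynin (2018), Section 7.3]. Since $\Psi_{jj}\le\Sigma_{jj}$, with probability $1-o(1)$,

$$\|L_j\|^2\le\frac{288\,n\Lambda\Sigma_{jj}}{k_0s_j}\le1\qquad\text{for all }j\in U.$$

We apply these contractions and restore the noise, as in the dense Bernoulli rotations of [Brennan and Bresler (2020)]. With fresh standard matrices $E_j'$, set

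$$\widetilde Y_j=L_jY_j+(I-L_jL_j^T)^{1/2}E_j' .$$

Given all $\Gamma_j$ and the planted sets, the noise terms of the $\widetilde Y_j$ are independent standard matrices. Under $H_0$ there is no other term. Under $H_1$ the signal is

$$\sqrt{2/s_j}\;r_j1_{T_j}^T,\qquad r_j=\Gamma_j1_J/\sqrt{k_0}.$$

For every $J$, the rows of $(r_j)_{j\in U}$ are independent $\mathcal N(0,\Psi)$, and they are independent of the $T_j$. So, up to total variation $o(1)$, the $\widetilde Y_j$ have the form of the $X_j''$ in (13), with groups of size $b$ in place of $B$.

**Step 4: Creating the dependence on the outside blocks.** Draw every $X_j'$ as a *standard* $n\times s_jB$ matrix. Within each group, give column $a$ the weight

$$\pi_a=\frac{\exp\langle\eta_j,X'_{j,a}\rangle}{\sum_{a'}\exp\langle\eta_j,X'_{j,a'}\rangle},$$

where the sum is over that group. With probability $1-o(1)$, every exponent has magnitude at most $2\sqrt\Lambda\|\eta_j\|\le4\sqrt\kappa\Lambda$. Then (12) gives $b\pi_a\le n^{\delta/4}b/B\le1$ for large $n$.

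We place the columns of $\widetilde Y_j$ by systematic sampling [Madow (1949)]. For each group, divide $[0,b)$ into consecutive half-open intervals of lengths $b\pi_a$, and draw an independent uniform $\omega\in[0,1)$. For $t=0,\dots,b-1$, put column $t$ of the matching group of $\widetilde Y_j$ at the position $a$ whose interval contains $\omega+t$. These positions are distinct, because no interval is longer than 1. Fill the remaining positions with fresh standard columns, and call the result $X_j''$.

Under $H_0$, the $X_j''$ are standard and independent of $X'=(X_j')_{j\in U}$, as required.

Under $H_1$, the planted index $t$ in each group is uniform, so $\omega+t$ is uniform on $[0,b)$. Given $X'$, the planted columns therefore land independently across groups, with probabilities $\pi_a$. By Bayes' rule, this is exactly the conditional law of $(S_j)$ given $X'$ in (13). By Step 3, the conditional law of $(X''_j)$ given $X'$ and $(S_j)$ is also the one in (13).

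The only remaining difference is the marginal law of $X'$. It is standard in our construction and a planted mixture in (13). Within one group, the likelihood ratio is the average of $B$ independent variables, each with mean 1 and second moment $e^{\|\eta_j\|^2}$. The groups are independent. By (12), the chi-square divergence therefore satisfies

$$1+\chi^2=\prod_{j\in U}\Big(1+\frac{e^{\|\eta_j\|^2}-1}{B}\Big)^{s_j}\le\exp\big(\ell n^{\delta/4}/B\big)\to1. \tag{14}$$

Thus the marginals, and hence the joint laws, are within total variation $o(1)$. All bounds are uniform over the outside blocks on which we conditioned, so averaging over them completes the proof. ∎

### A.5 PROOF OF COROLLARY 1

For $i\in U$, the one-element sequence in (2) gives $s_i^2/\Sigma_{ii}^2\ge N_i\ge N_j$. This yields the first condition in (6).

For $i\in U$ and $k\notin U$, extending an optimal sequence for $k$ gives

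$$N_j\le N_i\le\max\{N_k,\ s_i/\Sigma_{ki}^2\}.$$

Since $N_k<N_j$, it follows that $\Sigma_{ki}^2\le s_i/N_j$. Hence $n\sum_{k\notin U}\Sigma_{ki}^2\le nps_i/N_j=o(s_i)$, which yields the second condition.

Both conditions remain true if row and column $j$ of $\Sigma$ are set to zero, and $\mathbb P_\Sigma^0$ does not change. Two applications of Theorem 3 prove the first claim.

For the second claim, apply the first with $2n$ samples and with $\delta/2$ in place of $\delta$. Run the supposed algorithm on one half of the data. Accept if the mean of $\langle u,x_j\rangle^2$ on the other half exceeds $1+\Sigma_{jj}/8$.

Given $u$ and the loadings, this statistic has variance at most $8/n$. Its expectation is 1 if block $j$ is noise, and at least $1+\Sigma_{jj}/4$ if the algorithm succeeds. Since $n\Sigma_{jj}^2\to\infty$, Chebyshev's inequality gives advantage at least $1/2-o(1)$. This is a contradiction. ∎

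### A.6 PROOF OF COROLLARY 2

(i) The second SEM is regular with the same constants and has the same components. Its DAG contains the reverse of an edge of $G$, so the two DAGs differ.

In both SEMs the covariances between $K$ and $K^c$ vanish, and all latent variances are at most 1. So (6) holds with $U=K$. The two SEMs agree on $K^c$, and by Theorem 3 both data laws are indistinguishable from the same law. An algorithm that was correct with probability $2/3$ under both would distinguish them with advantage $1/3$.

(ii) Arrange the vertices other than $j$ in a directed chain. Make $j$ a child of the first vertex in one SEM, and of the second vertex in the other. Give every edge weight $1/2$ and every structural noise variance $3/4$.

All latent variances are then at most 1. In an ancestral set, a vertex with $d\le2$ children has diagonal precision $\frac43(1+d/4)$. It has at most three nonzero off-diagonal precision entries, each of magnitude $2/3$. So Assumption 1 holds with $M=4$ and $\beta=1/3$.

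Draw $c_j$ from the prior of Section 3.6 with $U=\{j\}$. Condition on all latent values and on the other blocks. Block $j$ then equals $\eta1_{S_j}^T$ plus standard noise, where $\eta$ is the vector of values of $z_j$ divided by $\sqrt{s_j}$. With probability $1-o(1)$, we have $\|\eta\|^2\le2n/s_j\le2\kappa\Lambda$. The computation (14) then shows that block $j$ is within total variation $o(1)$ of independent noise.

The other blocks have the same joint law in the two SEMs. Hence the two data laws are within total variation $o(1)$, and no algorithm is correct with probability $2/3$ under both. ∎
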